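\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,hyperref}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Remark}[Theorem]{{\bf Remark}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\off}{\textup{off}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Quadratic convergence of the ``naive'' Jacobi algorithm]{A short proof of asymptotic quadratic convergence for the ``naive'' Jacobi eigenvalue algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ``naive'' Jacobi algorithm seeks the diagonal form of a complex matrix through elementary triangular similarity transformations. Begovi\'c Kova\v{c}, Milolo\v{z}a Pandur, and Perkovi\'c proved that, in exact arithmetic and under any cyclic pivot strategy, it converges quadratically if the smallest gap $\mu_0$ between the diagonal entries of the $n\times n$ starting matrix is positive and no off-diagonal entry exceeds $\mu_0/(80(n-1))$ in modulus. We give a short, self-contained proof. Each triangular transformation deletes one entry and adds a commutator, and all commutators of a cycle are bounded together by the square of one nonnegative matrix. The proof also gives more. It suffices that the Frobenius off-norm is at most $\mu_0/20$, and the constant of quadratic convergence for the off-norm is then $10/\mu_0$, independently of $n$. A change of norm yields an explicit region of quadratic convergence around every upper-triangular matrix with simple eigenvalues.
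\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Jacobi-type methods solve an eigenvalue problem by repeatedly transforming $2\times2$ submatrices. This paper concerns the \emph{``naive'' Jacobi algorithm} for general complex matrices, which diagonalizes each such submatrix by two triangular transformations. The algorithm is due to Zacharias~\cite{Zach}. It was recently taken up by Begovi\'c Kova\v{c}, Milolo\v{z}a Pandur, and Perkovi\'c~\cite{BMP}, who analyzed its convergence and equipped it with mixed-precision preconditioners. Our purpose is to simplify the proof of their main convergence theorem.

For symmetric and Hermitian matrices with simple eigenvalues, the asymptotic quadratic convergence of the cyclic Jacobi method is classical~\cite{Henrici,Schonhage,Wilkinson}. The reason for it is that an annihilated entry can be refilled only by terms of second order. In the nonsymmetric case the off-norm may grow during a cycle, and this growth has to be controlled as well. Quadratic convergence results for other nonsymmetric Jacobi processes can be found in~\cite{Paardekooper,Mehl}.

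For the naive algorithm, the first such result is~\cite[Satz~2.7]{Zach}. We know that thesis through the account in~\cite{BMP}, according to which its criterion involves the unknown eigenvalues. The criterion of~\cite[Theorem~3.7]{BMP} can be read from the matrix. Let $A^{(k)}$ be the $k$th iterate, $\eta_k$ the largest modulus of its off-diagonal entries, and $\mu_k$ the smallest gap between its diagonal entries. Let $N=n(n-1)/2$ and $\off^2(A)=\sum_{i\neq j}|a_{ij}|^2$. The theorem states that, if $n\geq3$,
\begin{equation}\label{eq:BMPassumption}
\mu_0>0, \quad \text{and} \quad 80(n-1)\frac{\eta_0}{\mu_0}\leq1,
\end{equation}
then, under any cyclic pivot strategy, for all $k\geq0$ and with $C=80(n-1)/\mu_0$,
\begin{equation}\label{eq:BMPconclusion}
\eta_{(k+1)N}\leq C\eta_{kN}^2, \qquad \off\bigl(A^{((k+1)N)}\bigr)\leq C\sqrt{2N}\,\off^2\bigl(A^{(kN)}\bigr).
\end{equation}

The proof in~\cite{BMP} treats the two transformations of an iteration as a unit. It estimates their parameters separately, one of them through a lower bound on a complex square root. It then bounds four kinds of off-diagonal updates and the diagonal updates, and counts how often each entry is modified. These estimates enter a nested induction, which is closed by summing a geometric series for the loss in the gap.

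We observe instead that the two transformations follow the same rule, applied at transposed positions, so only one of them needs to be analyzed. Its effect is to delete one entry and add a commutator. Since a cycle uses each off-diagonal position once, the sum of all these commutators is bounded entrywise by the square of a single matrix. This one inequality controls the growth within the cycle, the movement of the diagonal, and the final off-diagonal part. No square roots or counts of updates are needed, and the passage from cycle to cycle rests on one monotone quantity.

The second-order refilling principle is the classical one, and the parameter bound~\eqref{eq:x} below also occurs in the proof of~\cite[Lemma~3.1]{BMP}, which refers to~\cite[Lemma~2.2]{Zach}. Exact second-order identities in the spirit of our~\eqref{eq:commutator} are familiar from Newton-type methods, which correct all entries simultaneously; see, e.g.,~\cite{KMY,Terao}. None of our proofs relies on a result from these works.

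In summary, we obtain the following, always in exact arithmetic.
\begin{itemize}
\item A short proof that~\eqref{eq:BMPassumption} implies~\eqref{eq:BMPconclusion}, with better constants.
\item Quadratic convergence of the off-norm with constant $10/\mu_0$, under any cyclic strategy, whenever $\mu_0>0$ and $\off(A)\leq\mu_0/20$.
\item Quadratic convergence, under any cyclic strategy, in an explicit neighborhood of each upper-triangular matrix with simple eigenvalues. The corresponding result~\cite[Theorem~3.9]{BMP} concerns the row-wise strategy and has no explicit bound.
\end{itemize}

Section~\ref{sec:agm} describes the algorithm. The complete proof of the main result, Theorem~\ref{tm:conv} with Corollary~\ref{tm:BMP}, is in Subsection~\ref{sec:diagonal}. Subsection~\ref{sec:triangular} adds the results on almost triangular matrices, and Section~\ref{sec:conclusion} closes the paper.

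\section{Description of the algorithm}\label{sec:agm}

Let $A=(a_{ij})\in\C^{n\times n}$, $n\geq2$, and let $p\neq q$ be indices, in either order, such that $d\coloneqq a_{qq}-a_{pp}\neq0$. Let $x$ be a root of smallest modulus of
\begin{equation}\label{eq:root}
a_{qp}x^2+dx-a_{pq}=0.
\end{equation}
If $a_{qp}=0$, this means $x=a_{pq}/d$. A tie between two roots may be broken arbitrarily. The matrix $X=xe_pe_q^T$ satisfies $X^2=0$, and we call the similarity transformation
\begin{equation}\label{eq:shear}
A'=(I+X)^{-1}A(I+X)=(I-X)A(I+X)
\end{equation}
the \emph{shear at position $(p,q)$}. It gives $a'_{pq}=a_{pq}-dx-a_{qp}x^2=0$ and $a'_{qp}=a_{qp}$.

An iteration of the naive Jacobi algorithm~\cite[Section~2]{BMP} with the pivot pair $(p,q)$, $p<q$, maps $A$ to
$$S^{-1}T^{-1}ATS, \qquad T=I+xe_pe_q^T, \quad S=I+ye_qe_p^T,$$
where $x$ is as above and $y=a_{qp}/(a'_{pp}-a'_{qq})$. Now write~\eqref{eq:root} for the matrix $A'$ and the position $(q,p)$. As $a'_{pq}=0$, this equation is linear, and its solution is $y$. Thus, \emph{an iteration is the shear at $(p,q)$ followed by the shear at $(q,p)$.}

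The pseudocode in~\cite{BMP} skips a pivot pair if $a_{pq}=a_{qp}=0$, in which case both shears are trivial anyway. Its other exceptional branches require $a_{pp}=a_{qq}$ or $a'_{pp}=a'_{qq}$. We will show that these equalities never occur under our assumptions.

We denote the iterates by $A^{(0)}=A,A^{(1)},A^{(2)},\ldots$. A \emph{cyclic pivot strategy} runs through all $N=n(n-1)/2$ pairs $p<q$ in some order and then starts again. Therefore, \emph{a cycle consists of $2N$ shears, exactly one at each off-diagonal position.}

\section{Asymptotic convergence}\label{sec:cvg}

We write $|Y|=(|y_{ij}|)$ and $\|Y\|_{\max}=\max_{i,j}|y_{ij}|$, and we understand inequalities between real matrices entrywise. A norm on $\C^{n\times n}$ is called \emph{admissible} if
\begin{equation}\label{eq:norm}
|Y|\leq|Z|\ \Rightarrow\ \|Y\|\leq\|Z\|, \qquad \|YZ\|\leq\|Y\|\,\|Z\|, \qquad |y_{ii}|\leq\|Y\| \ \text{ for all } i.
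\end{equation}
The Frobenius norm and the norm $n\|\cdot\|_{\max}$ are both admissible, and the main result needs only these two. For a fixed admissible norm, set
$$\mu(A)\coloneqq\min_{i\neq j}|a_{ii}-a_{jj}|, \qquad \mu_k\coloneqq\mu\bigl(A^{(k)}\bigr), \qquad \varepsilon_k\coloneqq\bigl\|A^{(k)}-\diag\bigl(A^{(k)}\bigr)\bigr\|.$$

\subsection{Almost diagonal matrices}\label{sec:diagonal}

In the two lemmas below we split $A=D+E$, where $D=\diag(A)$. The first one describes a single shear and needs no smallness assumption.

\begin{Lemma}\label{tm:shear}
If $d=a_{qq}-a_{pp}\neq0$, the shear at $(p,q)$ satisfies
\begin{align}
A' & =A-a_{pq}e_pe_q^T+(EX-XE), \label{eq:commutator}\\
|x| & \leq2|a_{pq}|/|d|. \label{eq:x}
\end{align}
\end{Lemma}

\begin{proof}
Expanding~\eqref{eq:shear} gives $A'=A+(DX-XD-XAX)+(EX-XE)$. By~\eqref{eq:root},
$$DX-XD-XAX=-(dx+a_{qp}x^2)e_pe_q^T=-a_{pq}e_pe_q^T,$$
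which proves~\eqref{eq:commutator}. The bound~\eqref{eq:x} is clear if $a_{qp}=0$. Otherwise, the second root $x'$ of~\eqref{eq:root} has $|x'|\geq|x|$, and Vi\`ete's formulas give
$$|d|\,|x|=|a_{qp}|\,|x+x'|\,|x|\leq2|a_{qp}xx'|=2|a_{pq}|. \qedhere$$
\end{proof}

Without the commutators, a cycle would delete the off-diagonal entries one by one and end at $D$. The second lemma shows that the commutators change this outcome only in the second order.

\begin{Lemma}\label{tm:cycle}
Let $\varepsilon=\|E\|$ in an admissible norm, and let $\delta>0$ satisfy
$$18\varepsilon\leq\delta\leq\mu(A)-\varepsilon.$$
Then all shears of a cycle started at $A$ are defined, and
$$\bigl\|A^{(N)}-D\bigr\|\leq\frac{9\varepsilon^2}{\delta}\leq\frac{\varepsilon}{2}.$$
\end{Lemma}

\begin{proof}
Let $A_t$ be the matrix after $t$ shears and $E_t$ its off-diagonal part. Let $I+X_t$ be the transformation leading from $A_t$ to $A_{t+1}$. Denote by $B_t$ the matrix $A$ with zeros put at the positions of the first $t$ shears, and set
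$$G_t\coloneqq\sum_{s<t}|E_sX_s-X_sE_s|.$$
By~\eqref{eq:commutator}, $A_{t+1}-B_{t+1}$ arises from $A_t-B_t$ by setting one entry to zero and adding $E_tX_t-X_tE_t$. Hence, as long as the shears are defined,
\begin{equation}\label{eq:compare}
|A_t-B_t|\leq G_t.
\end{equation}
Since $A_{2N}=A^{(N)}$ and $B_{2N}=D$, it suffices to show for $0\leq t\leq2N$ that $A_t$ is defined and
\begin{equation}\label{eq:G}
\|G_t\|\leq9\varepsilon^2/\delta.
\end{equation}

This is trivial for $t=0$. Suppose that it holds for some $t<2N$, so that $\|G_t\|\leq\varepsilon/2$, and put $P\coloneqq|E|+G_t$. For every $s\leq t$ we have $G_s\leq G_t$. The off-diagonal and diagonal parts of~\eqref{eq:compare} therefore give
$$|E_s|\leq P \qquad \text{and} \qquad \mu(A_s)\geq\mu(A)-2\|G_t\|\geq\delta.$$
In particular, the next shear is defined. By~\eqref{eq:x}, the entry of $|X_s|$ at the position of its shear is at most $2/\delta$ times the same entry of $P$. These positions are distinct, so $\sum_{s\leq t}|X_s|\leq(2/\delta)P$. Consequently,
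\begin{equation}\label{eq:square}
G_{t+1}\leq\sum_{s\leq t}\bigl(P|X_s|+|X_s|P\bigr)\leq\frac{4}{\delta}P^2.
\end{equation}
As $\|P\|\leq3\varepsilon/2$, taking norms gives~\eqref{eq:G} for $t+1$.
\end{proof}

It remains to check that the same $\delta$ can be used in every cycle.

\begin{Theorem}\label{tm:conv}
Let $A\in\C^{n\times n}$, $n\geq2$, and suppose that, in some admissible norm,
$$\mu_0>0 \quad \text{and} \quad 20\varepsilon_0\leq\mu_0.$$
Then, under any cyclic pivot strategy, all iterations of the naive Jacobi algorithm are defined and, for every $k\geq0$,
\begin{equation}\label{eq:quadratic}
\varepsilon_{(k+1)N}\leq\frac{10}{\mu_0}\,\varepsilon_{kN}^2\leq\frac{\varepsilon_{kN}}{2}.
\end{equation}
\end{Theorem}

\begin{proof}
Put $\delta=9\mu_0/10$. The inequalities
\begin{equation}\label{eq:invariant}
18\varepsilon_{kN}\leq\delta\leq\mu_{kN}-2\varepsilon_{kN}
\end{equation}
hold for $k=0$. If they hold for some $k$, then Lemma~\ref{tm:cycle} applies to $A^{(kN)}$. The off-diagonal part of its estimate gives~\eqref{eq:quadratic}, and the diagonal part gives $\mu_{(k+1)N}\geq\mu_{kN}-\varepsilon_{kN}$. Hence
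$$\mu_{(k+1)N}-2\varepsilon_{(k+1)N}\geq\mu_{kN}-2\varepsilon_{kN},$$
and~\eqref{eq:invariant} holds for $k+1$.
\end{proof}

The theorem of~\cite{BMP} follows by choosing the norm.

\begin{Corollary}\label{tm:BMP}
Let $A\in\C^{n\times n}$, $n\geq2$, with $\mu_0>0$ and $20n\eta_0\leq\mu_0$. Then, under any cyclic pivot strategy and for every $k\geq0$,
$$\eta_{(k+1)N}\leq\frac{10n}{\mu_0}\,\eta_{kN}^2 \qquad \text{and} \qquad \off\bigl(A^{((k+1)N)}\bigr)\leq\frac{10}{\mu_0}\,\off^2\bigl(A^{(kN)}\bigr).$$
For the second bound, $\mu_0>0$ and $20\,\off(A)\leq\mu_0$ suffice. In particular, \eqref{eq:BMPassumption} implies~\eqref{eq:BMPconclusion}.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{tm:conv} with the norm $n\|\cdot\|_{\max}$, for which $\varepsilon_k=n\eta_k$, and with the Frobenius norm, for which $\varepsilon_k=\off(A^{(k)})\leq n\eta_k$. The last assertion follows from $20n\leq80(n-1)$.
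\end{proof}

\begin{Remark}\label{rem:limit}
Under the assumptions of Theorem~\ref{tm:conv}, the whole sequence $(A^{(k)})$ converges. By Lemma~\ref{tm:cycle}, the diagonal parts of $A^{(kN)}$ and $A^{((k+1)N)}$ differ in norm by at most $\varepsilon_{kN}/2\leq2^{-k-1}\varepsilon_0$, so they tend to a diagonal matrix $\Lambda$. By~\eqref{eq:compare} and~\eqref{eq:G}, each iterate in the cycle that starts at $A^{(kN)}$ lies within $3\varepsilon_{kN}/2$ of $\diag(A^{(kN)})$. Thus $A^{(k)}\to\Lambda$. All iterates have the characteristic polynomial of $A$, so the diagonal entries of $\Lambda$ are the eigenvalues of $A$.
\end{Remark}

\subsection{Almost triangular matrices}\label{sec:triangular}

Throughout this subsection, $A=B+L$, where $B$ is upper-triangular with $\mu_B\coloneqq\mu(B)>0$ and $L$ is strictly lower-triangular. A standard diagonal scaling (cf.~the proof of~\cite[Lemma~5.6.10]{HJ}) makes the off-diagonal part of $B$ small, so Theorem~\ref{tm:conv} applies directly.

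\begin{Corollary}\label{tm:scaled}
Set
$$\beta\coloneqq\max\Bigl\{\frac{\mu_B}{20n},\ \max_{i<j}|b_{ij}|\Bigr\}, \qquad \tau\coloneqq\frac{\mu_B}{20n\beta}\in(0,1].$$
If $\|L\|_{\max}\leq\beta\tau^n$, then, under any cyclic pivot strategy, $(A^{(k)})$ converges to a diagonal matrix and, for every $k\geq0$,
$$\eta_{(k+1)N}\leq\frac{10n}{\mu_B\tau^{3(n-1)}}\,\eta_{kN}^2.$$
\end{Corollary}

\begin{proof}
For $\Delta=\diag(\tau,\tau^2,\ldots,\tau^n)$, the norm
$$\|Y\|\coloneqq n\|\Delta^{-1}Y\Delta\|_{\max}=n\max_{i,j}\tau^{j-i}|y_{ij}|$$
satisfies~\eqref{eq:norm}. We have $\tau^{j-i}|a_{ij}|\leq\beta\tau$ both for $i<j$ and for $i>j$. Hence $20\varepsilon_0\leq20n\beta\tau=\mu_B=\mu_0$. The claims follow from Theorem~\ref{tm:conv}, Remark~\ref{rem:limit}, and the inequalities $n\tau^{n-1}\eta_k\leq\varepsilon_k\leq n\tau^{1-n}\eta_k$.
\end{proof}

For the row-wise strategy $(1,2),\ldots,(1,n),(2,3),\ldots,(n-1,n)$ and sufficiently small $L$, it is shown in~\cite[Theorems~3.8 and~3.9]{BMP} that one cycle already leads into the region~\eqref{eq:BMPassumption}. For completeness we prove this as well. The continuity argument is that of~\cite{BMP}, and Lemma~\ref{tm:shear} shortens the computations.

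\begin{Theorem}\label{tm:rowwise}
One row-wise cycle transforms $B$ into $\diag(B)$. Moreover, there is $c(B)>0$ such that, if $\|L\|_{\max}<c(B)$, one row-wise cycle applied to $A=B+L$ gives $\mu_N>0$ and $80(n-1)\eta_N\leq\mu_N$.
\end{Theorem}

\begin{proof}
Start the cycle at $B$. We claim that, when the pivot pair $(p,q)$ is reached, the current matrix is upper-triangular, has the diagonal of $B$, and vanishes at all earlier pivot positions. If this is so, the $p$th column of its off-diagonal part $E$ is zero, and thus $EX=0$ in~\eqref{eq:commutator}. The matrix $XE$ can be nonzero only at the later pivot positions $(p,j)$, $j>q$, and the subsequent shear at $(q,p)$ is trivial. The claim follows by induction, and the cycle ends at $\diag(B)$.

Next, \eqref{eq:root} and~\eqref{eq:x} give
$$\Bigl|x-\frac{a_{pq}}{d}\Bigr|=\frac{|a_{qp}|\,|x|^2}{|d|}\leq\frac{4|a_{pq}|^2|a_{qp}|}{|d|^3}.$$
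So a shear is defined near, and continuous at, every matrix with $d\neq0$ and $a_{pq}a_{qp}=0$. All matrices in the cycle started at $B$ have these properties. Hence $A^{(N)}\to\diag(B)$ as $L\to0$, and so $\eta_N\to0$ and $\mu_N\to\mu_B>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Viewing a cycle of the naive Jacobi algorithm as one shear at each off-diagonal position reduces its local convergence theory to the identity~\eqref{eq:commutator} and the inequality~\eqref{eq:square}. These give the quadratic convergence theorem of~\cite{BMP} with a weaker hypothesis and smaller constants. With other norms they give a dimension-free bound for the off-norm and an explicit criterion near triangular matrices with simple eigenvalues. We have not tried to optimize the constants $20$ and $10$. Global convergence and the effect of rounding errors are outside the scope of this analysis.

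\end{document}
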